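# The Crowd as the Key: Private Monitoring of Large Flows Using Sketches of High-Entropy Addresses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary sensors can measure how many devices travel along a path by publishing sketches of the addresses they read. Under worst-case differential privacy, an error of order $\sqrt n$ is unavoidable even for two sensors reading $n$ devices each. We show that this barrier disappears when enough travelling devices have addresses unknown to the attacker. Suppose that she knows at most $\beta n$ of the addresses read by any two sensors, that all other addresses are independent uniform $\ell$-bit strings with $\ell\ge C\log n$, and that accuracy is required only for flows of at least $\gamma n$ devices. For $\beta<\gamma$ we construct one-message sketches that measure a flow with error $12/\varepsilon$. They use no shared secret and no computational assumption, and they are $(\varepsilon,1/\mathrm{poly}(n))$-differentially private when probabilities include the unknown addresses. For $\beta>\gamma$ the error must be $\Omega(\sqrt n)$. The error $12/\varepsilon$ extends to a prescribed path of $k\le n/\log^2 n$ sensors if $k\le c\ell/\log n$, and the order $\ell/\log n$ is optimal. For a total population of $n$ and $C\ell\le k\le n/\log^2 n$, the optimal error is $\Theta(\sqrt{nk/\ell})$.

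## 1 Introduction

Traffic planning relies on flows, that is, on the number of persons who visit two or more locations in succession. Scanners that read device addresses make flows easy to measure. Their records, however, also show where the owner of any given address has been.

Kamp, Kopp, Mock, Boley and May [14] proposed that each sensor keep only Linear Counting sketches of its readings. Their attacker takes over the monitoring system, can learn the hash functions, and knows the address of her target. Secret keys stored in the system are of no help against her, so the protection has to come from the other persons in the crowd. Kamp et al. obtain it from hash collisions. They observe two costs: accuracy falls as anonymity grows, and it falls quickly with the length of the monitored path.

Later theory suggests that such costs are inherent. Differentially private intersection counts have error of order $\sqrt n$ when there is no trusted party [20, 21]. Sketches that can be merged without loss reveal individuals even to an attacker who knows nothing about the rest of the crowd [4].

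The contribution of this paper is to determine how much protection a crowd can provide. We consider flows that make up a constant fraction of a sensor's capacity, and we assume that addresses unknown to the attacker have $\ell\ge C\log n$ bits of entropy. We prove the following.

- **A sharp threshold.** If the fraction of devices in the flow exceeds the fraction known to the attacker, public sketches achieve error $O(1/\varepsilon)$, as a trusted curator would. If it is smaller, the error is $\Omega(\sqrt n)$.
- **The cost of long paths.** Constant error is possible up to path length $\Theta(\ell/\log n)$ and no further. For longer paths, up to length $n/\log^2 n$, we determine the optimal error within a factor $n^{o(1)}$. For a total population of $n$ and lengths above $C\ell$, we determine it within a constant factor.

Technically, we replace each bit of a Linear Counting sketch by a subspace. Addresses are hashed to vectors, and a sensor publishes the intersection of their span with a fixed subspace of codimension $D$. Somewhat fewer than $D$ known vectors leave no trace in this intersection, whereas somewhat more than $D$ common vectors can be counted exactly. The common vectors also act as a key between two sensors, although neither sensor knows which vectors they are.

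Section 2 discusses related work, and section 3 defines the scenario and states the results. Section 4 presents the sketches and estimators, whose privacy is analyzed in section 5. Section 6 proves the lower bounds, and section 7 discusses limitations.

## 2 Related Work

Linear Counting is due to Whang et al. [24]. Its extension to flows [14] has standard deviation of order $\sqrt n$ for a constant loadfactor and a constant number of sketches. Many cardinality sketches are differentially private if the hash function is secret [5], and encrypted Bloom filters have been used for crowd monitoring [23]. Both approaches need a key that the attacker never obtains.

With a public hash function one can add noise to the sketch [2, 12, 22]. These methods are subject to the $\tilde\Omega(\sqrt n)$ bound of McGregor et al. [20] for two-party protocols. Mir et al. [21] prove an $\Omega(\sqrt n)$ bound for algorithms whose memory is exposed. Both bounds let the attacker know all other records. Desfontaines et al. [4] consider an attacker with a uniform prior, as we do. Their impossibility theorem concerns sketches to which further elements can be added idempotently, and our finished sketches have no such operation.

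Our privacy notion is a form of distributional differential privacy [3]. The closest positive result we know is by Liang et al. [18], who show that the number of min-hash matches under a public hash function is distributionally private for high-entropy sets. That number is a sampling estimate, and it is computed by a cryptographic protocol that hides the sketches. Here the sketches themselves are published.

The use of overlapping sets as keys comes from fuzzy vaults and fuzzy extractors [13, 6, 7]. Spans have been used to represent sets in coding [17] and in vaults [19]. A vault is opened by a party that holds both the vault and a similar set. Our setting has no such party, because sensors receive nothing and the coordinator has no readings. In this respect our construction is closer to Körner–Marton coding [16] and to private simultaneous messages [8], although the latter assume shared secret randomness.

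We borrow several further tools: shares of zero from multi-party set intersection [15], norm-based and correlated noise [11, 9], and noisy parity sketches [22]. Our lower bounds use strong data processing [1] in the manner of Hadar et al. [10], and a bound on the information in private messages in the manner of [20].

## 3 Application Scenario

Fix constants $\beta,\gamma\in(0,1)$, $\varepsilon\in(0,1]$ and $\alpha\ge1$, and put $\delta=n^{-\alpha}$. The symbols $c$ and $C$ denote positive constants that depend only on these four and may change between occurrences. We take $n$ sufficiently large, and $\log$ is to base 2.

### 3.1 Flow Monitoring

There are $k$ sensors, each with one measurement interval, and the address space is $\mathcal A=\{0,1\}^\ell$. A **scenario** is a finite set of persons. Each person has a **track**, the subset of $[k]$ consisting of the sensors that see her. The **flow** $v$ is the number of persons with track $[k]$.

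Persons are of two kinds. **Known persons** have fixed, distinct addresses that are part of the scenario. **Strangers** have independent uniform addresses. A scenario is **admissible** if every sensor sees at most $n$ persons and any two sensors together see at most $\beta n$ known persons. Tracks are otherwise arbitrary.

A **scheme** first draws a public random seed $\sigma$, which may include random functions. Sensor $i$ computes a sketch $\mathrm{sk}_i$ from $\sigma$, the set of addresses it has read, and its own coins. The coordinator computes an estimate $\hat v$ from the **view** $\Pi=(\sigma,\mathrm{sk}_1,\dots,\mathrm{sk}_k)$. The scheme has **error** $E\ge1$ if
$$\mathbb P(|\hat v-v|\le E)\ge 2/3$$
in every admissible scenario with $v\ge\gamma n$.

### 3.2 The Attacker

Sensors erase their readings and coins at the end of their intervals. The attacker obtains everything that remains, namely $\Pi$, and is computationally unbounded.

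A scheme is **private** if, for any two admissible scenarios that differ only in the track of one known person, and for every event $O$,
$$\mathbb P(\Pi\in O)\le e^\varepsilon\,\mathbb P(\Pi'\in O)+\delta .$$
Probabilities are over the seed, the coins and the strangers' addresses. The target's whole track is protected, including whether it is empty. The attacker may know how everyone else moved. Privacy is required for all flows, however small.

### 3.3 Main Results

Let $E^*$ be the infimum of the errors of private schemes.

**Theorem 1.** *Let $2\le k\le n/\log^2 n$ and $\ell\ge C\log n$.*

*(a) If $\beta<\gamma$, then $E^*\le12/\varepsilon$ for $k\le c\ell/\log n$, and $E^*\le C\sqrt{nk\log n/\ell}$ for larger $k$.*

*(b) If $\beta>\gamma$, then $E^*\ge c\sqrt n$.*

*(c) For every $\beta$, we have $E^*\ge c\sqrt n\,2^{-C\ell/k}$. If $k\ge C\ell$, then also $E^*\ge c\sqrt{nk/\ell}$.*

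*(d) If $\beta<\gamma$, $k\ge C\ell$, and only scenarios with at most $n$ persons in total are considered, then the optimal error is $\Theta(\sqrt{nk/\ell})$.*

Whenever $k\log n/\ell\to\infty$, the lower bound in (c) is at least $n^{1/2-o(1)}$ and matches (a) within a factor $n^{o(1)}$.

The basic sketch behind Theorem 1 gives a second result. It provides noise-free anonymity within a hash cell, the kind of guarantee sought in [14], and it counts large flows exactly on paths of any length.

**Theorem 2.** *Let $\beta<\gamma$, $k\le n$ and $\ell\ge C\log n$. There is a sketch of $O(n\log n)$ bits, the same for all sensors and deterministic given the seed, that hashes addresses to $\Theta(n/\log n)$ cells. In every admissible scenario with at most $\beta n$ known persons in total, it has the following properties.*

*(a) For any fixed set of sensors that see at least $\gamma n$ persons in common, the number of these persons is recovered exactly with probability at least $1-\delta$.*

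*(b) Let $N$ be the table giving the number of persons for each cell and each nonempty track. There is a randomized algorithm $\mathrm{Sim}$, independent of the scenario, such that $(N,\Pi)$ is within statistical distance $\delta$ of $(N,\sigma,\mathrm{Sim}(N))$.*

## 4 Counting by Dimension

Throughout sections 4 and 5 we assume $\beta<\gamma$. For a large constant $C_1$, set
$$t=4\lceil C_1\log n\rceil,\qquad J=\Big\lfloor\frac{(\gamma-\beta)n}{10t}\Big\rfloor,\qquad \mu=\frac nJ,$$
$$D=\lceil\beta\mu\rceil+6t,\qquad M=\lceil\mu\rceil+2t,\qquad d=2M+7t .$$
Then $10t\le(\gamma-\beta)\mu\le20t$, so $D$, $M$ and $d$ are all $\Theta(t)$.

A probability or statistical distance is **negligible** if it is at most $n^{O(1)}(2^{-\Omega(t)}+2^{-\ell/4})$, with hidden constants independent of $C_1$. All our union bounds range over $n^{O(1)}$ events. We choose $C_1$, and then the constant in $\ell\ge C\log n$, so that all negligible terms sum to at most $\delta/10$.

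We often use two standard facts about $s$ independent uniform vectors in a binary space of dimension $e$. They are linearly dependent with probability at most $2^{s-e}$, and they fail to span the space with probability at most $2^{e-s}$.

### 4.1 From Sensors to Subspaces

The seed contains a uniformly random function $h:\mathcal A\to\mathcal L$, where $|\mathcal L|\le2^{\ell/2}$. Sensors use an address $a$ only through its **label** $h(a)$. The following is a case of the leftover hash lemma (see [6]).

**Proposition 1.** *Up to negligible distance, the persons seen have distinct addresses and independent uniform labels, and the strangers' labels are independent of the seed.*

*Proof.* At most $nk$ persons are seen, so two addresses coincide with probability at most $(nk)^22^{-\ell}$. The labels of known persons are independent and uniform.

Given $h$, the strangers' labels are independent with law $p_h(\omega)=2^{-\ell}|h^{-1}(\omega)|$. Each $p_h(\omega)$ has mean $1/|\mathcal L|$ and variance at most $2^{-\ell}/|\mathcal L|$. Hence the expected $L_1$ distance of $p_h$ from uniform is at most $(|\mathcal L|2^{-\ell})^{1/2}\le2^{-\ell/4}$. Sum this bound over the strangers. □

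From now on we work with these idealized labels. Let $V=\mathbb F_2^d$, and fix a subspace $H$ of codimension $D$. A label consists of a **cell** in $[J]$ and a **point** in $V$.

By Bernstein's inequality, a fixed group of $w\le n$ persons has $w/J\pm t$ members in a given cell, except with probability $2e^{-t^2/(3\mu)}$. This is negligible. For the groups considered below we may therefore assume that, in every cell:

- **(L1)** a sensor sees at most $\mu+t$ persons;
- **(L2)** a group of at most $\beta n$ persons has at most $\beta\mu+t\le D-5t$ members;
- **(L3)** a group of between $\gamma n$ and $n$ persons has at least $\gamma\mu-t\ge D+t$ members.

Let $P_i$ be the set of points that sensor $i$ reads in a given cell. Its **span sketch** for that cell is
$$U_i=\langle P_i\rangle\cap H ,$$
where $\langle\cdot\rangle$ denotes linear span. Subspaces and cosets are always transmitted in a canonical form, such as reduced echelon form. The $J$ cells take $O(Jd^2)=O(n\log n)$ bits.

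**Proposition 2.** *Let the sensors in $I\subseteq[k]$ see $v_I\ge\gamma n$ persons in common. Up to negligible probability,*
$$v_I=\sum_{\mathrm{cells}}\Big(D+\dim\bigcap_{i\in I}U_i\Big).$$

*Proof.* Fix a cell and a sensor $i_0\in I$. By (L1), each set $P_{i_0}\cup P_i$ has at most $2M$ points. Up to negligible probability, these points are distinct and linearly independent. Thus $\langle P_{i_0}\rangle\cap\langle P_i\rangle=\langle P_{i_0}\cap P_i\rangle$.

These spaces are spanned by subsets of the independent set $P_{i_0}$, so $\bigcap_i\langle P_i\rangle=\langle Q\rangle$ with $Q=\bigcap_iP_i$. By (L3), $Q$ spans $V/H$ up to negligible probability. Therefore $\dim(\langle Q\rangle\cap H)=|Q|-D$. □

This proves Theorem 2(a).

### 4.2 Exchanges between Two Sensors

Span sketches reveal more than the total flow. For Theorem 1 we therefore use them only to carry a private computation.

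Fix subspaces $F\subseteq H$ and $W$, both of dimension $3t$, with $W\cap H=0$. Fix linearly independent $e_1,\dots,e_t\in W$.

An **exchange** involves two sensors. The first holds a point set $P$, linearly independent vectors $u_1,\dots,u_t\in W$, and vectors $z_1,\dots,z_t\in F$. The second holds a point set $P'$ and a linear map $A:W\to F$ with graph $\Gamma=\{u+Au:u\in W\}$. The first publishes $U,K_1,\dots,K_t$ and the second publishes $U'$, where
$$U=\langle P\rangle\cap H,\qquad K_j=(u_j+z_j+\langle P\rangle)\cap H,\qquad U'=(\langle P'\rangle+\Gamma)\cap H. \tag{1}$$
The sensors do not communicate with each other. The **outputs** of the exchange are $o_j=z_j+Au_j$.

**Proposition 3.** *Suppose that $P\cap P'$ spans $V/H$ and that $P\cup P'$ is linearly independent modulo $W+F$. Then $o_j$ is the unique $f\in F$ with $K_j\subseteq f+U+U'$.*

*Proof.* Choose $s\in\langle P\cap P'\rangle$ with $s+u_j\in H$. Then $s+u_j+z_j\in K_j$ and $s+u_j+Au_j\in U'$, and these two vectors sum to $o_j$. Since $K_j$ is a coset of $U$, we get $K_j\subseteq o_j+U+U'$.

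Because $\Gamma\subseteq W+F$, the independence assumption gives
$$F\cap(U+U')\subseteq F\cap(\langle P\cup P'\rangle+\Gamma)=F\cap\Gamma=0 .$$
This proves uniqueness. □

The coordinator can thus compute the outputs by Gaussian elimination.

We now set up exchanges on the $k-1$ **links** $(1,i)$, $i\ge2$. Let $T=\min(n,\lfloor\ell/(4d)\rfloor)$. A label now consists of a cell, $T$ points, and a **data label** of $O(t)$ bits that is specified later. It fits into $\ell/2$ bits.

Each link is assigned its own $\lfloor J/(k-1)\rfloor\ge1$ cells, and $T$ exchanges take place in each cell. Every link therefore has
$$B=T\lfloor J/(k-1)\rfloor=\Theta\big(Tn/(kt)\big) \tag{2}$$
exchanges.

Write $\mathrm{Lap}(x)$ for the law on $\mathbb Z$ with weights proportional to $e^{-x|z|}$. Sensor 1 draws one $\zeta\sim\mathrm{Lap}(\varepsilon/2)$ per cell and uses it in all $T$ exchanges of that cell. For each exchange, the seed provides $t$ uniform **dummy points**. In the $r$-th exchange of a cell of link $(1,i)$:

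- sensor 1 takes the $r$-th point of each person it sees in the cell, and the first $t/2+\zeta$ dummy points;
- sensor $i$ takes the $r$-th point of each person it sees in the cell, and all dummy points;
- each sensor pads its set to size $M$ with private uniform points.

All exchanges of the cell then have the same number of common points,
$$\kappa=\#\{\text{persons in the cell seen by both sensors}\}+t/2+\zeta . \tag{3}$$

Here and below, a sensor that cannot carry out an instruction publishes a failure symbol. By (L1) and the tail of $\zeta$, this has negligible probability.

Suppose $v\ge\gamma n$. Then (L3) applies to the common persons of every link, and $\dim V/(W+F)=2M+t$. Up to negligible probability, Proposition 3 therefore applies to all exchanges.

### 4.3 Path Estimation

Let $B^*=\lceil4n/t\rceil$. The data label consists of a **bucket** in $[B^*]$ and a vector in $W$. Only the first $B'=\min(B,B^*)$ buckets are used, so persons are sampled at rate $p=B'/B^*$. By a Chernoff bound, each sensor sees at most $t/2$ persons per bucket, up to negligible probability. For each bucket, the seed provides $t/2$ uniform **dummy vectors** in $W$.

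Sensor 1 draws a noise vector $\xi\in\mathbb Z^{B'}$ with
$$\mathbb P(\xi)\propto\exp\Big(-\frac\varepsilon4\sum_b|\xi_b|-\frac\varepsilon4\Big|\sum_b\xi_b\Big|\Big). \tag{4}$$
Bucket $b$ uses the $b$-th exchange of every link, as follows.

1. Sensor 1 lists the vectors of its persons in the bucket and the first $t/4+\xi_b$ dummy vectors. It fills the list to length $t$ with private uniform vectors and shuffles it uniformly. This gives $u_1,\dots,u_t$.
2. For each $j$, sensor 1 draws $z_{2,j},\dots,z_{k,j}\in F$ uniformly subject to $\sum_iz_{i,j}=0$.
3. Each sensor $i\ge2$ draws $A_i$ uniformly among the linear maps $W\to F$ that vanish on all dummy vectors and on the vectors of its persons in the bucket.
4. The coordinator obtains $o_{i,j}=z_{i,j}+A_iu_j$ and computes $y_j=\sum_{i\ge2}o_{i,j}$. It sets $N_b=\#\{j:y_j=0\}$.

The **path estimator** is $\hat v=p^{-1}\sum_{b\le B'}(N_b-t/4)$. Let $v_b$ be the number of persons with track $[k]$ in bucket $b$, and put
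$$\tilde N_b=v_b+t/4+\xi_b .$$

**Proposition 4.** *Up to negligible probability, $|\xi_b|\le t/4$ for all $b$. Moreover, $\mathbb P(|\sum_b\xi_b|>12/\varepsilon)\le0.1$.*

*Proof.* Let $S$ be a sum of $B'$ independent $\mathrm{Lap}(\varepsilon/4)$ variables. The law (4) is their joint law reweighted by $e^{-\varepsilon|S|/4}$.

Convolution preserves symmetry and log-concavity, so $\mathbb P(S=s)$ is nonincreasing in $|s|$. Since $S$ has variance $O(n)$, Chebyshev's inequality gives $\mathbb P(S=0)\ge1/n$. The reweighting thus increases probabilities by a factor of at most $n$. Hence $\mathbb P(|\xi_b|>t/4)\le2ne^{-\varepsilon t/16}$.

Next, $\mathbb P(\sum_b\xi_b=s)$ is proportional to $e^{-\varepsilon|s|/4}\,\mathbb P(S=s)$. The second factor is nonincreasing in $|s|$, so $|\sum_b\xi_b|$ is stochastically dominated by $|\mathrm{Lap}(\varepsilon/4)|$. The latter exceeds $12/\varepsilon$ with probability at most $2e^{-3}<0.1$. □

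**Proposition 5.** *In any admissible scenario, condition on the seed, the labels, the noise and the filling vectors. Outside an event of negligible probability, the outputs of different buckets are independent, and those of bucket $b$ have a law that depends only on $\tilde N_b$. Under this law, $N_b=\tilde N_b$ up to negligible probability.*

*Proof.* Fix $b$ and $i\ge2$. The list, the dummy vectors and the vectors of sensor $i$ together comprise at most $2t$ uniform vectors in dimension $3t$. Up to negligible probability, they are linearly independent.

In that case $A_iu_j=0$ if $u_j$ is a dummy or belongs to a person seen by sensor $i$. The remaining $A_iu_j$ are independent and uniform in $F$.

The maps $A_i$ are independent, and $y_j=\sum_iA_iu_j$. Hence $y$ is zero on a uniformly random set of $\tilde N_b$ positions and independently uniform elsewhere. Given $y$, the outputs $o_{i,j}$ are uniform subject to their sums. An accidental zero has probability at most $t2^{-3t}$. Different buckets use independent coins. □

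**Accuracy in Theorem 1(a).** If $v\ge\gamma n$, then up to negligible probability
$$\hat v=p^{-1}\Big(\sum_{b\le B'}v_b+\sum_b\xi_b\Big).$$
If $k\le c\ell/\log n$, then (2) gives $B\ge B^*$ and so $p=1$. By Proposition 4, the error is at most $12/\varepsilon$.

For larger $k$, equation (2) gives $p\ge c\ell/(k\log n)$. The sum $\sum_{b\le B'}v_b$ is binomial with parameters $v$ and $p$, and $1/p\le n$. By Chebyshev's inequality, the error is
$$O\big(\sqrt{n/p}+1/p\big)=O\big(\sqrt{nk\log n/\ell}\big).$$
Given access to $h$, the scheme runs in expected polynomial time, since (4) can be sampled by rejection.

### 4.4 Improved Estimator for a Bounded Population

Now let $k\ge\ell$ and suppose that there are at most $n$ persons in total. In this case the factor $\sqrt{\log n}$ can be removed.

Exchanges can compute sums. Suppose that sensor $i$ holds $x_{i,1},\dots,x_{i,t}\in F$. Sensor 1 uses $u_j=e_j$ and draws the $z_{i,j}$ uniformly subject to $\sum_{i\ge2}z_{i,j}=x_{1,j}$. Each other sensor uses a map with $A_ie_j=x_{i,j}$. The outputs are then uniform subject to
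$$\sum_{i\ge2}o_{i,j}=\sum_{i\ge1}x_{i,j}.$$
Using all exchanges, the coordinator obtains the XOR of $k$ strings of $3t^2B$ bits. Let $m=\min(n,\lfloor3t^2B/2\rfloor)$. By (2), $m=\Theta(n\ell/k)$.

The data label is now a bucket in $[n]$ and a $t$-bit fingerprint. Fingerprints are distinct up to negligible probability. For each bucket $b$ and each set $S$ of fingerprints, the seed provides bits $\chi_1(b,S),\dots,\chi_k(b,S)$. They are uniform subject to having sum zero, independently for each pair $(b,S)$.

Let $S_{i,b}$ be the set of fingerprints that sensor $i$ reads in bucket $b$. For each $b\le m$, sensor $i$ contributes two bits to the XOR:

- the bit $\chi_i(b,S_{i,b})$;
- the bit 0 if $S_{i,b}$ is empty, and a private uniform bit otherwise.

In addition, sensor 1 flips each of its $2m$ bits independently with probability $1/(1+e^{\varepsilon/4})$.

**Proposition 6.** *From the resulting $2m$ bits, $v$ can be estimated with error $O(\sqrt{nk/\ell})$.*

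*Proof.* Let $w\le n$ be the number of persons seen, and consider the sums before flipping. The first sum of a bucket is zero if all $S_{i,b}$ coincide, and uniform otherwise. They coincide exactly when the bucket contains none of the $w-v$ persons who are seen by some but not all sensors. The second sum is zero if the bucket contains none of the $w$ persons, and uniform otherwise.

For each kind of bit, average $(-1)^{\mathrm{bit}}/\tanh(\varepsilon/8)$ over the $m$ buckets. The two averages have means $(1-1/n)^{w-v}$ and $(1-1/n)^w$, both at least $1/4$. Their variances are $O(1/m)$, because the bits are independent given the labels and the indicators of empty buckets are negatively correlated.

Truncate both averages from below at $1/4$ and take logarithms to base $1-1/n$, as in Linear Counting. With probability at least $0.9$, this gives $w-v$ and $w$ within $O(n/\sqrt m)$. Their difference estimates $v$. □

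## 5 Privacy Analysis

Privacy rests on a symmetry. Let $G$ be the group of linear automorphisms of $V$ that fix $H$ pointwise. For every $g\in G$ and every $S\subseteq V$,
$$g(S)\cap H=S\cap H. \tag{5}$$
A fixed $g$ also maps independent uniform points to independent uniform points. We may therefore move the points known to the attacker without changing the law of the sketches.

*Proof of Theorem 2(b).* Condition on the seed and on the cells of all persons. By (L2), a cell contains $s\le D-5t$ points of known persons. Up to negligible probability, they are linearly independent modulo $H$. The other points are independent and uniform.

The group $G$ acts transitively on $s$-tuples that are independent modulo $H$. By (5), the joint law of the $k$ sketches of the cell is therefore the same for all such tuples. A fresh uniform tuple is of this kind up to negligible probability.

Hence the law is negligibly far from the one obtained by giving every person a fresh uniform point. The latter can be sampled from $N$ alone. Different cells are conditionally independent, so their distances add. □

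The same argument shows that an exchange reveals only its outputs and its number of common points.

**Proposition 7.** *Consider an exchange with fixed inputs $u_j,z_j,A$, in which $P$ and $P'$ have $M$ points each and share $\kappa$ of them. Suppose that $s\le D-4t$ of the $2M-\kappa$ points are fixed and linearly independent modulo $H+W$, and that the others are independent and uniform. Then the messages (1) are within distance $2^{-t}$ of a law that depends only on $\kappa$ and $o_1,\dots,o_t$.*

*Proof.* Let $p_1,\dots,p_s$ be the fixed points, and let $p_1^*,\dots,p_s^*$ be any tuple that is independent modulo $H+W$. Choose an automorphism $L$ of $W$ with $Lu_j=e_j$ for all $j$. Since $H\oplus\Gamma=H\oplus W$, there is a $g\in G$ with
$$g(u+Au)=Lu\quad(u\in W),\qquad g(p_r)=p_r^*\quad(r\le s).$$
It satisfies $g(\Gamma)=W$. Since $o_j\in H$, it also satisfies
$$g(u_j+z_j)=g(u_j+Au_j)+o_j=e_j+o_j .$$
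By (5), the messages have the same law as in the exchange with fixed points $p_r^*$ and inputs $u_j=e_j$, $z_j=o_j$, $A=0$.

Now draw the $p_r^*$ uniformly. Since $\dim V/(H+W)=D-3t$, they are independent modulo $H+W$ except with probability $2^{-t}$. In the resulting exchange all points are independent and uniform, so its law depends only on $\kappa$ and the outputs. □

**Proposition 8.** *The schemes of sections 4.3 and 4.4 are private.*

*Proof.* Fix an admissible scenario. Condition on the seed, on the cells and data labels of all persons, and on all private coins except the padding points. This fixes the inputs of all exchanges. The strangers' points and the padding points remain independent and uniform, and each occurs in at most one exchange.

The fixed points of an exchange are the $t$ dummies and the points of known persons seen by one of its two sensors. By admissibility and (L2), there are at most $D-4t$ of them. Up to negligible probability over the seed, they are independent modulo $H+W$. By Proposition 7, all messages can therefore be simulated, within negligible distance, from the outputs and the vector $\boldsymbol\kappa$ of cell counts (3).

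The outputs can in turn be simulated from a statistic $R$, jointly with $\sigma$ and $\boldsymbol\kappa$. In section 4.3 we take $R=(\tilde N_b)_b$ and apply Proposition 5. In section 4.4 we let $R$ be the noisy XOR, since the outputs are uniform subject to their sums. Thus $\Pi$ is within distance $\delta/10$ of
$$\tilde\Pi=\big(\sigma,\mathrm{Sim}'(\boldsymbol\kappa,R)\big),$$
where $\mathrm{Sim}'$ does not depend on the scenario. Here $\boldsymbol\kappa$ and $R$ are defined with untruncated noise, and $\mathrm{Sim}'$ acts arbitrarily on values that are out of range.

Now change the track of one known person, keeping the seed and all labels fixed. She belongs to one cell, so at most one count in (3) changes, and by at most one. The probabilities of $\boldsymbol\kappa$ therefore change by a factor of at most $e^{\varepsilon/2}$.

She also belongs to one bucket. In section 4.3, at most one $v_b$ changes, by at most one, and a unit shift changes (4) by a factor of at most $e^{\varepsilon/2}$. In section 4.4, at most two bits are affected, and flipping limits the factor to $e^{\varepsilon/4}$ for each.

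Given the seed and labels, $\boldsymbol\kappa$ and $R$ are independent. Hence $\mathbb P(\tilde\Pi\in O)\le e^\varepsilon\,\mathbb P(\tilde\Pi'\in O)$ for all $O$. Passing back to $\Pi$ and $\Pi'$ adds $(1+e^\varepsilon)\delta/10\le\delta$. □

This argument makes no assumption on the size of the flow. It completes the proof of Theorem 1(a) and of the upper bound in Theorem 1(d).

## 6 Lower Bounds

We now consider arbitrary schemes. Accuracy forces every sensor to encode a certain amount of information about its reading. Privacy forces most of this information to be hidden by the strangers' addresses, whose entropy all $k$ sensors have to share. Information is measured in nats.

Take a **core** of $n_0=\lceil\gamma n\rceil$ strangers with track $[k]$, and let $Z$ denote their addresses. In this section, $m=\lfloor c_0n\rfloor$, where $c_0>0$ is small enough that
$$n_0+2m+2\le n\qquad\text{and}\qquad 2m+2\le\beta n .$$
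If $\beta>\gamma$, we also require $n_0+2m+2\le\beta n$.

Let $2\le q\le n$. Each sensor $i$ has a **table** of $mq$ distinct known persons $a_i(j,x)$, with $j\in[m]$ and $x\in[q]$. A string $X\in[q]^m$ selects the persons $a_i(j,X_j)$ from this table.

Fix a private scheme with error $E$. We may assume $E\le m/800$, since otherwise all the claimed bounds hold.

**Proposition 9.** *Let $X$ be uniform in $[q]^m$, and let sensor $i$ see the core and the persons selected by $X$. Then*
$$I(X;\mathrm{sk}_i\mid\sigma,Z)\ge c\,\frac{m^2\ln q}{m+qE^2}.$$

*Proof.* Put $Q=(\mathrm{sk}_i,\sigma,Z)$, $\Delta=\sqrt{E^2+m/q}\ge1$, and $\rho=400\Delta/m\le1$.

Given $Y\in[q]^m$, let all other sensors see the core and the persons that $Y$ selects from table $i$. This scenario is admissible. Its flow is $n_0+\mathrm{ag}$, where $\mathrm{ag}=\#\{j:X_j=Y_j\}$. From $(Q,Y)$ we can generate the other sketches and the estimate $\hat v$. Consider the test
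$$\hat v>n_0+m/q+100\Delta$$
under two laws for $Y$.

- If $Y$ is uniform and independent of $X$, then $\mathrm{ag}$ has mean $m/q$ and variance at most $\Delta^2$.
- If each $Y_j$ independently copies $X_j$ with probability $\rho$ and is fresh otherwise, then $\mathrm{ag}$ has mean at least $m/q+200\Delta$ and variance at most $401\Delta^2$.

In either case, $\mathrm{ag}$ deviates from its mean by $99\Delta$ or more with probability below $0.05$. Since $E\le\Delta$, the two acceptance probabilities differ by at least $1/3-0.1>1/5$. The first law of $(Q,Y)$ is the product of the marginals of the second. Under the second law, Pinsker's inequality therefore gives
$$I(Y;Q)\ge2/25. \tag{6}$$

For $0\le x\le q$, Taylor's formula gives
$$x\ln x-x+1=(x-1)^2\int_0^1\frac{1-s}{1+s(x-1)}\,ds\ \ge\ (x-1)^2\,\frac{\ln q}{2q}.$$
For the inequality, replace $x$ by $q$ in the integrand and apply Chebyshev's integral inequality to its two decreasing factors.

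Let $\pi$ be the uniform law on $[q]$, and put $\theta=2q\rho^2/\ln q$. For every law $\nu$ on $[q]$ it follows that
$$\mathrm{KL}\big(\rho\nu+(1-\rho)\pi\,\|\,\pi\big)\le\rho^2\chi^2(\nu\,\|\,\pi)\le\theta\,\mathrm{KL}(\nu\,\|\,\pi).$$
Apply this to the conditional law of $X_j$ given $(Q,X_{<j})$. By the chain rule and data processing,
$$I(Y;Q)=\sum_jI(Y_j;Q,Y_{<j})\le\sum_jI(Y_j;Q,X_{<j})\le\theta\sum_jI(X_j;Q,X_{<j})=\theta\,I(X;Q).$$
Finally, $I(X;Q)=I(X;\mathrm{sk}_i\mid\sigma,Z)$, because $X$ is independent of $(\sigma,Z)$. Together with (6), this proves the claim. □

**Proposition 10.** *Let $X$ be uniform on at most $2^n$ values, and let $P_x$ be the law of $\Pi$ given $X=x$. If $P_x(O)\le e^{2\varepsilon}P_{x'}(O)+4\delta$ for all $x,x',O$, then $I(X;\Pi)\le9$.*

*Proof.* Let $\bar P$ be the average of the $P_x$, and let $O_x$ be the event $dP_x/d\bar P>2e^{2\varepsilon}$. Then
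$$P_x(O_x)\le e^{2\varepsilon}\bar P(O_x)+4\delta\le P_x(O_x)/2+4\delta,$$
so $P_x(O_x)\le8\delta$. The density $dP_x/d\bar P$ never exceeds $2^n$. Since $\delta\le1/n$, we obtain $I(X;\Pi)\le2\varepsilon+\ln2+8\delta n\ln2\le9$. □

*Proof of the lower bounds in Theorem 1.* Let $\mathbf X=(X^1,\dots,X^k)$ consist of independent uniform strings. Sensor $i$ sees the core and the persons that $X^i$ selects from its table. Given $(\sigma,Z)$, the pairs $(X^i,\mathrm{sk}_i)$ are independent. The entropy of $Z$ is at most $n\ell$. Proposition 9 thus yields
$$ck\,\frac{m^2\ln q}{m+qE^2}\le\sum_iI(X^i;\mathrm{sk}_i\mid\sigma,Z)=I(\mathbf X;\Pi,Z)\le I(\mathbf X;\Pi)+n\ell. \tag{7}$$

We will split $\mathbf X$ into independent blocks, each with at most $2^n$ values, such that changing one block changes the tracks of at most two known persons. By the choice of $m$, the intermediate scenario is admissible. Applying privacy twice gives the hypothesis of Proposition 10 for each block, conditionally on the others. Since the blocks are independent,
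$$I(\mathbf X;\Pi)\le\sum_{\text{blocks}}I(\text{block};\Pi\mid\text{other blocks})\le9\cdot\#\text{blocks}. \tag{8}$$

*Identical tables.* Let $q=2$ and give all sensors the same table. Use the $m$ blocks $(X^1_j,\dots,X^k_j)$. Equations (7) and (8) give
$$m+2E^2\ge c\,nk/\ell .$$
For $k\ge C\ell$ this implies $E\ge c\sqrt{nk/\ell}$. All scenarios used, including those in Proposition 9, have $n_0+2m\le n$ persons. This proves the second bound in (c) and the lower bound in (d).

*Disjoint tables.* Let $q=\lfloor m/E^2\rfloor$. If $q<2$, then $E>\sqrt{m/2}$ and we are done. Otherwise give the sensors disjoint tables, which takes at most $n^3$ addresses. Use the $km$ single entries of $\mathbf X$ as blocks. Since $qE^2\le m$, equations (7) and (8) give
$$c\,km\ln q\le9km+n\ell .$$
Thus $\ln q\le C(1+\ell/k)$. As $m/E^2<2q$, we obtain $E\ge c\sqrt n\,2^{-C\ell/k}$, the first bound in (c).

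*Known core.* If $\beta>\gamma$, repeat the last argument with a core of known persons. All scenarios remain admissible. Now $Z$ is constant, so the term $n\ell$ disappears from (7). Hence $\ln q\le C$ and $E\ge c\sqrt n$, which proves (b). □

## 7 Discussion

The unknown addresses of travelling persons form a key that the monitoring system never has to store. When the flow exceeds the attacker's knowledge, this key allows constant error with public sketches. It contains at most $n\ell$ bits, and the need to divide these among $k$ sensors explains why long paths are harder to monitor.

The results are asymptotic, and we report no experiments. The constants in our proofs require addresses much longer than 48-bit MAC addresses. Uniformity is not needed for the upper bounds, because the proof of Proposition 1 also works for independent addresses of min-entropy $\ell$. Some entropy assumption is necessary by Theorem 1(b).

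The guarantees do not cover an attacker who reads a sensor's memory during its interval, or who records the crowd with her own scanner and thereby exceeds the bound $\beta n$. Theorem 1 concerns one path fixed in advance. Repeated runs on the same addresses draw on the same entropy, so the usual composition theorems do not apply automatically. Theorem 2 allows paths to be chosen afterwards, but it does not hide the anonymous tracks within a cell.

Three questions remain open: the boundary case $\beta=\gamma$, the factor $\sqrt{\log n}$ between parts (a) and (c) of Theorem 1 for $k\ge C\ell$, and the optimal error for flows of size $o(n)$. The last is the relevant regime for origin-destination matrices with many small entries.

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4(6), 1976.

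[2] M. Alaggan, S. Gambs, and A.-M. Kermarrec. BLIP: Non-interactive differentially-private similarity computation on Bloom filters. In *SSS*, 2012.

[3] R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS*, 2013.

[4] D. Desfontaines, A. Lochbihler, and D. Basin. Cardinality estimators do not preserve privacy. *Proceedings on Privacy Enhancing Technologies*, 2019(2).

[5] C. Dickens, J. Thaler, and D. Ting. Order-invariant cardinality estimators are differentially private. In *NeurIPS*, 2022.

[6] Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM Journal on Computing*, 38(1), 2008.

[7] Y. Dodis and A. Smith. Correcting errors without leaking partial information. In *STOC*, 2005.

[8] U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. In *STOC*, 1994.

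[9] B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. In *ICML*, 2020.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[11] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[12] J. Hehir, D. Ting, and G. Cormode. Sketch-Flip-Merge: Mergeable sketches for private distinct counting. In *ICML*, 2023.

[13] A. Juels and M. Sudan. A fuzzy vault scheme. *Designs, Codes and Cryptography*, 38(2), 2006.

[14] M. Kamp, C. Kopp, M. Mock, M. Boley, and M. May. Privacy-preserving mobility monitoring using sketches of stationary sensor readings. In *ECML PKDD*, 2013.

[15] V. Kolesnikov, N. Matania, B. Pinkas, M. Rosulek, and N. Trieu. Practical multi-party private set intersection from symmetric-key techniques. In *CCS*, 2017.

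[16] J. Körner and K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Transactions on Information Theory*, 25(2), 1979.

[17] R. Kötter and F. R. Kschischang. Coding for errors and erasures in random network coding. *IEEE Transactions on Information Theory*, 54(8), 2008.

[18] M. Liang, S. G. Choi, D. Dachman-Soled, L. Liu, and A. Yerukhimovich. On the privacy of sublinear-communication Jaccard index estimation via min-hash. *IACR Communications in Cryptology*, 1(4). Also IACR ePrint 2023/1523.

[19] K. Marshall, D. Schipani, A.-L. Trautmann, and J. Rosenthal. Subspace fuzzy vault. In *Physical and Data-Link Security Techniques for Future Communication Systems*. Springer, 2016.

[20] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

[21] D. Mir, S. Muthukrishnan, A. Nikolov, and R. N. Wright. Pan-private algorithms via statistics on sketches. In *PODS*, 2011. See also arXiv:1009.1544.

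[22] R. Pagh and N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. In *ICDT*, 2021.

[23] V.-D. Stanciu, M. van Steen, C. Dobre, and A. Peter. Privacy-preserving crowd-monitoring using Bloom filters and homomorphic encryption. In *EdgeSys*, 2021.

[24] K.-Y. Whang, B. T. Vander-Zanden, and H. M. Taylor. A linear-time probabilistic counting algorithm for database applications. *ACM Transactions on Database Systems*, 15(2), 1990.
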